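# Query-Optimal Maximum Inner Product Search in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Inner Product Search (MIPS) asks which of $n$ atoms in $\mathbb R^d$ has the largest inner product with a query. The BanditMIPS algorithm of Tiwari et al. spends about $\Delta_i^{-2}\log\frac{n}{\delta\Delta_i}$ multiplications on an atom with gap $\Delta_i$, where $\delta$ is the error probability. Recent optimal bandit algorithms shrink the logarithm but keep the factor $\Delta_i^{-2}$. We present StagedMIPS, whose cost adapts to the query as well as to the gaps. For bounded atoms, we determine the optimal cost for every query and every gap profile, up to a constant factor and an additive $n\log(1/\delta)$. The lower bound covers all adaptive algorithms. The gain over bandit bounds can be polynomial: if the query's entries decay like $j^{-3/2}$, the cost per atom falls from $\Delta^{-2}$ to $\Delta^{-1}$. Under the assumption of Tiwari et al. alone, the same algorithm attains the optimal logarithmic factor. We also determine the price of not knowing the gaps.

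## 1 Introduction

An instance of MIPS consists of a *query* $\mathbf q\in\mathbb R^d$ and *atoms* $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$. The task is to output

$$i^*\in\arg\max_{i\in[n]}\mathbf v_i^T\mathbf q .\tag{1}$$

Exhaustive search takes $nd$ multiplications. Tiwari et al. [1] reduce this by treating each atom as a bandit arm whose rewards are randomly chosen products $q_jv_{ij}$. They assume that $m$ samples give a $(1-\delta')$-confidence interval of radius at most $c_0\sqrt{\log(1/\delta')/m}$. Their main theorem states that, with probability at least $1-\delta$, BanditMIPS solves (1) at cost at most

$$\sum_i\min\Big\{\frac{16c_0^2}{\Delta_i^2}\log\frac{n}{\delta\Delta_i}+1,\ 2d\Big\},\tag{2}$$

where $\Delta_i=(\mathbf v_{i^*}-\mathbf v_i)^T\mathbf q/d$.

Stronger bandit bounds are now known. Aronow, Kallus and Lopatto [2] and Yao, Zhao and Zhou [3] identify the best arm with an expected number of samples of order

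$$\Big(\sum_{i\ne i^*}\Delta_i^{-2}\Big)\big(\log(1/\delta)+\mathrm{Ent}\big)+\Delta^{-2}\log\log(e^e/\Delta).\tag{3}$$

Here the noise has unit scale, $\Delta$ is the smallest gap, and Ent is the entropy of the shares of $\sum\Delta_i^{-2}$ that fall in each dyadic range of gaps. The first term is optimal for Gaussian arms.

A MIPS algorithm can do more than a bandit algorithm, because it sees the query and chooses which coordinates to read. For atoms in $[-1,1]^d$, the cost of estimating a normalized inner product to accuracy $u^{-1/2}$ is of order at most

$$\min_{k\ge0}\big\{1+k+u\,\tau(k)^2\big\},\tag{4}$$

where $\tau(k)$ is the $\ell_1$ norm of $\mathbf q/d$ with its $k$ largest entries in magnitude removed. This cost is concave in $u$, whereas (3) presumes a linear cost. We show that it governs the complexity of MIPS.

* Theorem 1 bounds the cost of StagedMIPS for any such cost function. It improves (2) under the same assumption, has (3) as its linear case, and is polynomially smaller than both for decaying queries.
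* Theorem 2 gives a lower bound for each fixed query and gap profile, against all adaptive algorithms.
* Corollary 3 shows that, at constant confidence or for flat queries, every monotone gap-dependent guarantee of any algorithm is matched by a single setting of our algorithm's hyperparameter.

### 1.1 Related work

**MIPS algorithms:** Adaptive coordinate sampling was used for MIPS in [4] and for nearest neighbors in [5]. Bandits with finite reward populations appear in [6]. Tiwari et al. also optimize fixed importance weights, and propose reading coordinates in the order of the sorted query, without a separate complexity bound for that variant. The estimator behind (4) reads the heavy terms and samples the rest. This is a classical device in survey sampling, closely related to threshold and priority sampling [7].

**Multi-armed bandits:** We use median elimination [8] to choose a reference atom, as in [9]. The algorithms of [9, 10] pay an iterated logarithm for each arm. The bound (3) was conjectured in [11], approached in [12], and proved in [2, 3].

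Several of our ingredients come from these papers. Growing budgets, with error allotted according to work, are from [12]. The split into hard and easy arms and the exponential-moment bound on early eliminations appear in [2]. Combining two error bounds by a geometric mean appears in [3]. Lower bounds through disjoint ranges of sample counts go back to [13] and are used in [2, 3, 12].

The new parts are the treatment of nonlinear costs, the hard instances for an arbitrary query, and the description of all monotone guarantees. Bounds that use the arms' variances or covariances [14, 15] depend on more than the gaps and are not comparable with ours.

## 2 Preliminaries and Notation

Let $n\ge2$, $0<\delta\le0.1$ and $L=\log(1/\delta)$. The symbols $C$, $\lesssim$ and $\asymp$ refer to absolute constants. Put $\mu_i=\mathbf v_i^T\mathbf q/d$. For the analysis, number the atoms so that $\mu_1\ge\dots\ge\mu_n$, and let $\Delta_i=\mu_1-\mu_i$ and $\Delta=\Delta_2$. The *profile* is $\boldsymbol\Delta=(\Delta_2,\dots,\Delta_n)$. As in [1], the cost $M$ is the number of coordinate-wise products evaluated.

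A *sampling scheme* consists of the following known objects:

* an integer $D\ge0$ with $2^D\le4d$;
* precisions $t_0,t_1,\ldots>0$ with $t_{\ell+1}\ge2t_\ell$, where $t_\ell=\infty$ exactly when $\ell\ge D$;
* a procedure $\mathrm{Est}(i,\ell,x)$, for $x\ge1$, that uses fresh randomness and at most $2^\ell$ products, is exact for $\ell\ge D$, and satisfies
$$\Pr\big(|\mathrm{Est}(i,\ell,x)-\mu_i|>\sqrt{x/t_\ell}\big)\le e^{-x}.$$

An estimate within this radius is *accurate*. The *cost function* of the scheme is $\phi(u)=\min\{2^\ell:t_\ell\ge u\}$, with $\phi(\infty)=2^D$. Because precisions at least double,

$$t_\ell\ge u\,2^\ell/\phi(u)\ \text{ if }2^\ell\ge\phi(u),\qquad \phi(au)\le2a\,\phi(u)\ \text{ if }a\ge1 .\tag{5}$$

In particular $\phi(u+u')\lesssim\phi(u)+\phi(u')$. For $i\ge2$ define

$$h_i=\phi(\Delta_i^{-2}),\qquad H=\sum_{i=2}^nh_i,\qquad x_i=\log\frac{H}{\delta\,(i-1)\,h_i},\qquad \phi_i=\phi(x_i/\Delta_i^2).$$

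Our complexity measure is

$$\Phi=\sum_{i=2}^n\phi_i .$$

The $h_i$ are nonincreasing, so $x_i\ge L$ and $\Phi\ge H\ge n-1$.

A *prior* is a nonnegative sequence $(\pi_s)_{s\ge0}$ with sum at most 1. Its *adaptation cost* is

$$A_\pi(\Delta)=\min\Big(\{2^D\}\cup\Big\{2^s:\ s<D,\ t_s\Delta^2\ge\log\frac1{\delta\pi_s}\Big\}\Big).$$

The *default prior* is $\pi_s=\frac12(s-s_0+1)^{-2}$ for $s\ge s_0=\lceil\log_2n\rceil$.

## 3 Algorithm

Let $\eta=(c\delta)^4$ for a small absolute constant $c$. Smooth the prior to $\bar\pi_s=\frac14\big(2^{-s}+\sum_{r\le s}2^{r-s}\pi_r\big)$, which also sums to at most 1.

The subroutine $\mathrm{Leader}(S,\ell,x)$ runs steps $j=0,1,\dots$ until one atom of $S$ remains, and returns that atom. Step $j$ computes $\mathrm{Est}(i,\ell+2j+7,x+j+3)$ for each remaining atom and keeps the top eighth, rounded up.

**Algorithm 1: StagedMIPS**

```
 1  for s = ⌈log₂ n⌉, ⌈log₂ n⌉+1, ...                   (stage s)
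 2      B ← 2^s;  S ← [n];  W ← 0;  ℓ ← 0
 3      while |S| > 1                                   (round ℓ)
 4          w ← |S|·2^ℓ;  W ← W + w
 5          if W > B: abandon this stage and start the next
 6          if ℓ = D: evaluate S exactly and return its best atom
 7          p ← η(w/B)²;  x ← log(1/p);  ε ← √(x/t_ℓ)
 8          a ← Leader(S, ℓ, x);  b ← any atom of S other than a
 9          Z ← Est(a, ℓ + ⌈log₂|S|⌉, |S|·x)
10          Y_i ← Est(i, ℓ, x) for each i in S
11          S ← {a} ∪ {i ∈ S : Y_i ≥ Z − 3ε};  ℓ ← ℓ + 1
12      if s ≥ D: return a
13      x ← log(8/(δ·π̄_s))
14      if Est(a, s, x) − Est(b, s, x) > 3√(x/t_s): return a
```

Each stage is an elimination race with budget $B$. Its rounds double the *cost* per atom and accept whatever accuracy that buys. Two further choices matter. The reference value $Z$ is given as much work as a whole round, so it fails with probability only $p^{|S|}$. Also, the prior enters only in line 14, a comparison of two atoms that we call the *duel*.

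### 3.1 Construction of confidence intervals

**The uniform scheme:** Under the assumption of [1], let $\mathrm{Est}$ average $2^\ell$ uniformly sampled products, and compute exactly from level $D=\lceil\log_2d\rceil$ on. Then $t_\ell=2^\ell/c_0^2$ for $\ell<D$, and

$$\phi(u)\asymp\min\{1+c_0^2u,\ d\}.$$

If the products are $\sigma$-sub-Gaussian, one can take $c_0=2\sigma$.

**The head–tail scheme:** Let the atoms lie in $[-1,1]^d$. Other known bounds on the coordinates can be absorbed into $\mathbf q$. Let $\mathbf q\neq0$, order the coordinates so that $|q_1|\ge|q_2|\ge\cdots$, and put $\tau(k)=\frac1d\sum_{j>k}|q_j|$.

At level $\ell$, let $k=\lfloor2^{\ell-1}\rfloor$ and compute $\frac1d\sum_{j\le k}q_jv_{ij}$. If $\tau(k)>0$, draw $2^\ell-k$ independent indices $J>k$ with probabilities proportional to $|q_J|$, and add the average of $\tau(k)\operatorname{sign}(q_J)v_{iJ}$. The result is unbiased. With

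$$t_\ell=\frac{2^\ell}{8\,\tau(\lfloor2^{\ell-1}\rfloor)^2},$$

Hoeffding's inequality bounds the failure probability by $2e^{-2x}\le e^{-x}$.

The cost function has the order (4). Indeed, $t_\ell\ge u$ implies that (4) is at most $2^{\ell+1}$. Conversely, if $2^\ell\ge8(1+k+u\tau(k)^2)$ for some $k$, then $t_\ell\ge u$.

This scheme needs $O(d\log d)$ time, once per query, to sort $\mathbf q$ and build sampling tables. Neither scheme preprocesses the atoms.

## 4 Theoretical Analysis

**Analysis of the algorithm:** Our main result holds for every sampling scheme. All proofs are in Appendix A.

**Theorem 1.** *For any sampling scheme and any prior, with probability at least $1-\delta$, StagedMIPS returns a solution of (1) at cost*

$$M\le C\big(\Phi+A_\pi(\Delta)\big).$$

*The same bound holds for $\mathbb EM$, and $M\le Cnd$ always. With the default prior, the bound is at most a constant times*

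$$\sum_{i=2}^n\phi\Big(\frac1{\Delta_i^2}\log\frac{H}{\delta(i-1)h_i}\Big)+\phi\Big(\frac{\log\log(16+h_2/n)}{\Delta^2}\Big).\tag{6}$$

**Discussion of the logarithmic factor:** Let $p_r$ be the share of $H$ due to atoms with $h_i=2^r$. Then

$$\Phi\lesssim\sum_{i=2}^n\phi\Big(\frac1{\Delta_i^2}\log\frac{\log(8i)}{\delta}\Big),\qquad \Phi\le2H\Big(L+1+\sum_rp_r\log\frac1{p_r}\Big).\tag{7}$$

Apply these to the uniform scheme. The first inequality replaces the factor $\log\frac n{\delta\Delta_i}$ in (2) by $\log\frac{\log(8i)}\delta$, with the last term of (6) paid only once. The second recovers (3) when $d$ is large, while keeping the cap of order $d$ per atom.

**Discussion of the importance of the query:** Take $q_j=d\,j^{-\alpha}$ with fixed $\alpha>1$. Then $\tau(k)=O((k+1)^{1-\alpha})$, so $\phi(u)=O(1+u^{1/(2\alpha-1)})$. The exponent of $1/\Delta_i$ falls from $2$ to $2/(2\alpha-1)$, and the exponent of $L$ falls too. For $\alpha=3/2$ and all gaps equal to $\Delta\le1/2$, Theorem 1 gives

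$$M\lesssim\frac{n\sqrt{L}+\sqrt{\log\log(16/\Delta)}}{\Delta}.$$

Fixed importance weights $w_j$ cannot produce this from (2) or (3). For an atom with entries $\pm1$, the estimator $q_Jv_{iJ}/(dw_J)$ has second moment $\sum_jq_j^2/(d^2w_j)\ge\tau(0)^2\ge1$, by Cauchy–Schwarz. Its variance is therefore at least $3/4$ when $|\mu_i|\le1/2$, and those bounds give at best $n\min\{L/\Delta^2,d\}$.

**Optimality for every query:** Fix $\mathbf q\ne0$ and use the head–tail scheme to define $\Phi$ and $A_\pi$. Fix $0<\bar\Delta\le\tau(0)/2$, and consider profiles with $0<\Delta_2\le\dots\le\Delta_n\le\bar\Delta$. Call $\mathbf q$ *flat* if all $|q_j|$ are equal.

An algorithm is *$\delta$-correct* if it solves (1) with probability at least $1-\delta$ for all atoms in $[-1,1]^d$. It may read entries in any adaptive order, and it may be designed for this query and for a particular profile. Let $\mathrm{Cost}(\boldsymbol\Delta)$ be the supremum of its expected number of reads over inputs whose profile is exactly $\boldsymbol\Delta$.

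**Theorem 2.** *Every $\delta$-correct algorithm satisfies the following.*

*(a) For every profile, $\Phi\le C(\mathrm{Cost}(\boldsymbol\Delta)+nL)$.*

*(b) There is a prior $\pi$ such that $A_\pi(\Delta)\le C(\mathrm{Cost}(\Delta,\bar\Delta,\dots,\bar\Delta)+L)$ for all $\Delta\in(0,\bar\Delta]$.*

*(c) For every profile, $\mathrm{Cost}(\boldsymbol\Delta)\ge0.4n$. If $\mathbf q$ is flat and $\bar\Delta\le\tau(0)/16$, the terms $nL$ and $L$ in (a) and (b) can be deleted.*

**Corollary 3.** *Suppose either that $\delta$ is bounded below by an absolute constant, or that $\mathbf q$ is flat and $\bar\Delta=\tau(0)/16$.*

*(i) For each profile, the infimum of $\mathrm{Cost}(\boldsymbol\Delta)$ over $\delta$-correct algorithms is $\Theta(\Phi)$.*

*(ii) Let $\Gamma(\boldsymbol\Delta)$ be nonincreasing in each gap, and suppose some $\delta$-correct algorithm has $\mathrm{Cost}\le\Gamma$ on all profiles. Then there is one prior for which StagedMIPS has $\mathrm{Cost}\lesssim\Gamma$ on all profiles.*

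*(iii) In the flat case, the infimum of $\sup_{\boldsymbol\Delta}\mathrm{Cost}(\boldsymbol\Delta)/\Phi$ over $\delta$-correct algorithms is*

$$\Theta\Big(1+\frac{\log\log(16+d/n)}{\log(1/\delta)}\Big),$$

*and the default prior attains this order.*

When $|q_j|=1$ for all $j$, the uniform scheme applies with $c_0=2$, and the two schemes have cost functions of the same order. So $\Phi$ is also optimal in the setting of [1]. By (iii), when $d=O(n)$ a single algorithm is within a constant factor of optimal on every profile. This is impossible for Gaussian bandits [11, 13].

## 5 Conclusions and Limitations

The cost of MIPS over bounded atoms is determined by the gaps and the tail sums of the query, and StagedMIPS attains it up to a necessary adaptation cost.

For general queries and very small $\delta$, our bounds leave an additive gap of $n\log(1/\delta)$. Some correction to $\Phi$ is needed there. If $4\tau(1)<\Delta$, one coordinate per atom certifies the answer with no error, whereas $\Phi$ tends to $(n-1)2^D$ as $\delta\to0$.

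Our optimality statements concern the worst input with a given profile, so particular inputs can be easier. The cost $M$ does not include sorting the query. We have not optimized constants or run experiments.

## References

[1] M. Tiwari, R. Kang, J. Lee, D. Lee, C. Piech, S. Thrun, I. Shomorony, M. J. Zhang. Faster maximum inner product search in high dimensions. arXiv:2212.07551.

[2] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

[3] J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

[4] R. Liu, T. Wu, B. Mozafari. A bandit approach to maximum inner product search. AAAI, 2019.

[5] V. Bagaria, T. Z. Baharav, G. M. Kamath, D. N. Tse. Bandit-based Monte Carlo optimization for nearest neighbors. arXiv:1805.08321.

[6] Y. Chen, Z. Ghahramani. Scalable discrete sampling as a multi-armed bandit problem. arXiv:1506.09039.

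[7] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. J. ACM, 2007.

[8] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[9] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[10] K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil' UCB: An optimal exploration algorithm for multi-armed bandits. COLT, 2014.

[11] L. Chen, J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. COLT, 2016.

[12] L. Chen, J. Li, M. Qiao. Towards instance optimal bounds for best arm identification. COLT, 2017.

[13] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist., 1964.

[14] P. Lu, C. Tao, X. Zhang. Variance-dependent best arm identification. arXiv:2106.10417.

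[15] E. M. Saad, G. Blanchard, N. Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

**Lemma 4.** *Let $\varepsilon=\sqrt{x/t_\ell}$. Then $\mathrm{Leader}(S,\ell,x)$ costs $O(|S|2^\ell)$, and with probability at least $1-e^{-x}$ its output $a$ satisfies $\mu_a\ge\max_{i\in S}\mu_i-\varepsilon$.*

*Proof.* Step $j$, if executed, involves at most $2|S|8^{-j}$ atoms at cost $2^{\ell+7}4^j$ each. These costs sum to $O(|S|2^\ell)$. The radius in step $j$ is at most $r_j=\varepsilon2^{-j}\sqrt{(j+4)/128}$.

By Markov's inequality, except with probability $9e^{-x-j-3}$, the best remaining atom has an accurate estimate and fewer than an eighth of all estimates are inaccurate. Some retained atom then has an accurate estimate, so the best remaining value drops by at most $2r_j$. Finally, $\sum_j2r_j\le\varepsilon$ and $\sum_j9e^{-j-3}\le1$. ∎

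A stage therefore costs $O(B)$. A stage with $B\ge n2^{D+1}$ cannot be abandoned and needs no duel, so $M\lesssim nd$ always.

Stages use fresh randomness, and we study each as if it were run. A subscript $\ell$ denotes the value of a variable in round $\ell$, with $S_\ell$ the set at the start of the round. Call a round *played* if it reaches line 7. By line 5, the played rounds of a stage always satisfy

$$\sum_\ell p_\ell\le\eta.\tag{8}$$

In a played round, $|Z-\mu_a|\le\varepsilon_\ell$ except with conditional probability $p_\ell^{|S_\ell|}$.

**Good rounds.** Fix $G\subseteq\{2,\dots,n\}$ and let $g_\ell=|S_\ell\cap G|$. A played round is *good* if:

* $1\in S_\ell$ and $Y_1$ is accurate;
* $\mu_a\ge\mu_1-\varepsilon_\ell$ and $|Z-\mu_a|\le\varepsilon_\ell$;
* at most $g_\ell/8$ of the $Y_i$ with $i\in S_\ell\cap G$ are inaccurate.

Given any past with $1\in S_\ell$, a played round fails to be good with probability at most $11p_\ell$.

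In a good round, $Y_1\ge Z-2\varepsilon_\ell$, so atom 1 survives. Every survivor $i$ with accurate $Y_i$ has $\Delta_i\le6\varepsilon_\ell$. Put

$$N_\ell=\{i\in S_\ell\cap G:\Delta_i\le6\varepsilon_\ell\},\qquad u_\ell=g_\ell2^\ell/B,\qquad z_\ell=|N_\ell|2^\ell/B.$$

A good round has $g_{\ell+1}\le|N_\ell|+g_\ell/8$, that is, $u_{\ell+1}\le2z_\ell+u_\ell/4$. Hence, if rounds $0,\dots,r-1$ are good,

$$\sum_{\ell\le r}u_\ell\lesssim u_0+\sum_{\ell<r}z_\ell,\qquad \sum_{\ell\le r}u_\ell^2\lesssim u_0^2+\sum_{\ell<r}z_\ell^2 .\tag{9}$$

**Large stages return.** Let $B\ge C_1(\Phi+A_\pi(\Delta))$ for a large constant $C_1$. Take $G=\{2,\dots,n\}$ and $\beta=\log(B/H)$. By (8), all played rounds are good with probability at least $1-11\eta$. On this event $|S_\ell|\le2g_\ell$ inside the loop, so (9) shows that the tally at line 5 of round $r$ satisfies

$$W\lesssim n+\sum_{\ell<r}|N_\ell|2^\ell .$$

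For each $\ell<r$, charge $2^\ell$ to every rank $i$ with $2\le i\le|N_\ell|+1$. Such a rank has $\Delta_i\le6\varepsilon_\ell$, because the gaps are sorted, and $|S_\ell|\ge i-1$. If $2^\ell\ge\phi_i$, then $2^\ell\ge h_i$, and so

$$t_\ell\Delta_i^2\le36\log\frac1{p_\ell}\le36\log\frac1\eta+72\log\frac B{(i-1)h_i}\lesssim x_i+\beta .$$

By (5), the left side is at least both $x_i2^\ell/\phi_i$ and $2^\ell/h_i$. Every charge to rank $i$ is therefore $O(\phi_i+\beta h_i)$. The charges to one rank are distinct powers of two, so

$$W\lesssim\Phi+H\log(B/H).$$

Since $H\le\Phi\le B/C_1$, we get $W\le B$ when $C_1$ is large. The stage is not abandoned.

If the stage reaches the duel, then $a=1$, $s<D$, and $A_\pi(\Delta)=2^{s-j}$ with $2^j\ge C_1$. Put $X=\log\frac1{\delta\pi_{s-j}}\ge1$. For large $C_1$,

$$t_s\Delta^2\ge2^jX\ge36(X+j+4)\ge36\log\frac8{\delta\bar\pi_s}.$$

Thus $\mu_a-\mu_b$ is at least six times the duel's radius, and the duel passes if both estimates are accurate. Altogether, the stage returns with probability at least $1-11\eta-\delta/4\ge1-\delta/2$.

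Apply this to the first such stage to obtain the cost bound with probability at least $1-\delta/2$. Each further stage doubles the budget and is reached with conditional probability at most $0.05$. This gives the bound on $\mathbb EM$.

**Correctness.** We show that the error probabilities of all stages sum to at most $\delta/2$. Fix a stage. Call atom $i\ge2$ *easy* if $h_i\le B$, and call all other atoms, including atom 1, *hard*. Now let $G$ be the set of easy atoms, let $k+1$ be the number of hard atoms, and put $\lambda=\sum_{i\in G}h_i/B$.

Let $\mathcal F$ be the event that the stage is not abandoned. Let $\mathcal B$ be the event that some played round is not good and that the first such round has $g_\ell\ge1$.

A wrong answer requires that atom 1 be eliminated. Outside $\mathcal B$, this can happen only in a round whose active atoms are all hard. Then $k\ge1$, so $s<D$, and the answer must come from a duel between two hard atoms. Hard atoms have gaps below $t_s^{-1/2}$, so their values differ by less than the duel's radius. Such a duel passes only if an estimate is inaccurate. Hence

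$$\Pr(\text{stage }s\text{ returns a wrong atom})\le\sqrt{\Pr(\mathcal B)\Pr(\mathcal F)}+\delta\bar\pi_s/4.\tag{10}$$

*Bounding $\Pr(\mathcal B)$.* For $i\in N_\ell$ we have $\sqrt\eta\,z_\ell\le\sqrt{p_\ell}\le\exp(-t_\ell\Delta_i^2/72)$. Therefore

$$\eta\sum_\ell z_\ell^2\le\frac{\sqrt\eta}B\sum_{i\in G}\sum_{\ell<D}2^\ell e^{-t_\ell\Delta_i^2/72}\lesssim\sqrt\eta\,\lambda .$$

The last step uses $t_\ell\Delta_i^2\ge2^\ell/h_i$ for $2^\ell\ge h_i$. Also $u_0\le\min\{1,\lambda\}$, so $u_0^2\le\lambda$.

If $g_\ell\ge1$, then $|S_\ell|\le(k+2)g_\ell$, and so $p_\ell\le\eta(k+2)^2u_\ell^2$. Sum this over the played rounds that have $g_\ell\ge1$ and are preceded only by good rounds. By (9), the sum is $O((k+2)^2\sqrt\eta\,\lambda)$ on every sample path. Each of these rounds fails to be good with conditional probability at most $11p_\ell$. Thus

$$\Pr(\mathcal B)\lesssim(k+2)^2\sqrt\eta\,\lambda.\tag{11}$$

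*Bounding $\Pr(\mathcal F)$.* Give atom $i\ge2$ the weight $\omega_i=\min\{h_i/B,1\}$. The total weight is $\rho=k+\lambda$. Call the elimination of $i$ in round $\ell$ *early* if $2^\ell<h_i$. In that case $\Delta_i<\varepsilon_\ell$, so the elimination requires an inaccurate $Y_i$ or $|Z-\mu_a|>\varepsilon_\ell$.

Let $V_\ell$ be the weight eliminated early in round $\ell$, and let $V=\sum_\ell V_\ell$. The $Y_i$ are conditionally independent, and $e^\omega-1\le2\omega$ on $[0,1]$. Hence

$$\mathbb E[e^{V_\ell}\mid\text{past}]\le e^{2p_\ell\rho}+(ep_\ell)^{|S_\ell|}\le e^{p_\ell(2\rho+3)} .$$

The associated supermartingale and (8) give $\mathbb Ee^V\le e^{\eta(2\rho+3)}\le e^{\rho/2+1}$.

On $\mathcal F$, the atoms that take part in a round with $2^\ell\ge h_i$ have total weight at most $W/B\le1$. All other atoms $i\ge2$, except possibly one survivor, are eliminated early. So $V\ge\rho-2$ on $\mathcal F$, and Markov's inequality gives

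$$\Pr(\mathcal F)\le e^{3-(k+\lambda)/2}.\tag{12}$$

*Summing over stages.* By (11) and (12), the square root in (10) is at most

$$C\eta^{1/4}\cdot(k+2)e^{-k/4}\cdot\sqrt\lambda\,e^{-\lambda/4}.$$

Among stages with the same $k$, the set $G$ is fixed and $\lambda$ halves from one stage to the next. The last factor therefore sums to $O(1)$ over these stages. The middle factor is summable in $k$. The total error is at most $C\eta^{1/4}+\delta/4$, which is at most $\delta/2$ when $c$ is small. We fix $c$ here, before choosing $C_1$.

**The default prior.** Put $\nu=\log\log(16+h_2/n)$, $X=L+\nu$ and $2^r=\max\{2^{s_0},\phi(X/\Delta^2)\}$. By (5), $2^{r-s_0}\le\max\{1,2Xh_2/n\}$, so $\log(r-s_0+1)\lesssim X$. For $s=r+j<D$,

$$t_s\Delta^2\ge2^jX,\qquad\log\frac1{\delta\pi_s}\le CX+2\log(j+1).$$

Taking $j$ to be a large constant gives $A_\pi(\Delta)\lesssim2^r\lesssim\Phi+\phi(\nu/\Delta^2)$. This proves (6). ∎

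### A.2 Proof of Theorem 2

By flipping signs, assume $q_j\ge0$, and set $q_j=0$ for $j>d$. We may assume that the algorithm never rereads an entry and that it first permutes the atoms uniformly at random. Neither change increases Cost or affects correctness. Let $T_i$ be the number of entries it reads from atom $i$.

**The hard distributions.** For $r\ge1$, let $I_r=\{2^r,\dots,2^{r+1}-1\}$ and $\bar q_r=\min_{j\in I_r}q_j$. On each block with $\bar q_r>0$, write $v_j=(\bar q_r/q_j)y_j$ with $y_j\in[-1,1]$. Set all other entries to zero.

Under the law $P_0$, these blocks are independent, and each holds a uniformly random balanced pattern of signs $y_j$. Such an atom has normalized inner product exactly 0.

Let $m\ge1$ be a power of two and let $0<\xi\le\Delta'$. Define

$$K(m,\Delta')=\frac{32m\Delta'^2}{\tau(128m)^2}=t_\ell\Delta'^2,\qquad\text{where }2^\ell=256m .$$

When $K=K(m,\Delta')\le m/2$, we construct a law $Q(m,\Delta')$ whose atoms have value exactly $-\xi-\Delta'$.

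Call a block *large* if $\bar q_r>0$ and its size is at least $64m$. Since $2^r\bar q_r\ge\frac12\sum_{j\in I_{r+1}}q_j$, the mass $\theta=\frac1d\sum_{\text{large}}2^r\bar q_r$ is at least $\tau(128m)/2$. So $\gamma=(\xi+\Delta')/\theta$ satisfies

$$2\gamma^2\le K/m\le1/2 .$$

Start from $P_0$. In each large block, of size $N$, change $f=\lfloor\gamma N/2\rfloor$ random signs from $+1$ to $-1$. Then lower one further random $+1$ by $\gamma N-2f\in[0,2)$, and call this entry *marked*. Every large block now has mean $-\gamma$, which gives the required value.

Given a profile and $0<\xi\le\Delta_2$, we consider input laws $P$ of the following form. The atoms are independent. Atom 1 is a constant vector of value $-\xi$. Each atom $i\ge2$ is either a constant vector of value $-\xi-\Delta_i$, or has law $Q(m_i,\Delta_i)$ with $K_i=K(m_i,\Delta_i)\le m_i/2$. The constant vectors lie in $[-1,1]^d$ because $2\bar\Delta\le\tau(0)$. Every such input has exactly the given profile.

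For a set $U$ of the random atoms, let $P_U$ be $P$ with the atoms of $U$ drawn from $P_0$ instead. Transcripts also record whether each entry read is marked, although the algorithm does not see this.

**Lemma 5.** *Let $\beta\le1$. Let $E$ be an event determined by the transcript on which, for each $i\in U$, we have $T_i\le\beta m_i$ and no marked entry of atom $i$ is read. Then*

$$P(E)^2\le P_U(E)\exp\Big(\beta\sum_{i\in U}K_i\Big).$$

*Proof.* Consider one of the first $m_i$ reads of atom $i\in U$, with no mark seen so far. Outside the large blocks, the answer has the same conditional law under $P$ and $P_U$.

In a large block of size $N$, suppose that $n_+$ plus signs and $n_-$ minus signs have been seen, and let $N'=N-n_+-n_-$. Under $P_U$, the answers $\pm1$ have probabilities $\alpha_\pm=(N/2-n_\pm)/N'$. Under $P$, the unmarked answers $\pm1$ have probabilities $\alpha'_\pm\le\alpha_\pm\mp f/N'$. Since $n_\pm\le N/64$,

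$$\frac{\alpha_+'^2}{\alpha_+}+\frac{\alpha_-'^2}{\alpha_-}\le1+\frac{f^2}{(N/2-n_+)(N/2-n_-)}\le1+2\gamma^2\le e^{K_i/m_i}.$$

Let $\Lambda$ be the running product of the ratios $\alpha'/\alpha$. Stop just before any $i\in U$ is read for the $(m_i+1)$-st time. With $T_i$ taken as running counts, $\Lambda^2\exp(-\sum_{i\in U}K_iT_i/m_i)$ is a $P_U$-supermartingale. So $\mathbb E_U[\Lambda^2\mathbf 1_E]\le\exp(\beta\sum_UK_i)$. Now apply Cauchy–Schwarz to $P(E)=\mathbb E_U[\Lambda\mathbf 1_E]$. ∎

Call a random atom $i$ *cheap* if $P(T_i\le m_i)\ge0.95$. Let $E_i$ be the event that the output is not $i$, no marked entry of $i$ is read, and $m_i/(4K_i)<T_i\le m_i$.

**Lemma 6.** *(i) A cheap atom has $K_i\ge L/2\ge1$ and $P(E_i)\ge0.4$.*

*(ii) For $X\ge1$, the cheap atoms with $K_i\le X$ have at most $Ce^{2X}$ distinct values of $m_i$.*

*Proof.* (i) Let $F_i$ be $E_i$ without the lower bound on $T_i$. The first $m_i$ reads of atom $i$ find a mark with probability at most $1/63$. So $P(F_i)\ge0.95-1/63-\delta\ge0.8$.

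Under $P_{\{i\}}$, atom $i$ is the unique best atom, so $P_{\{i\}}(F_i)\le\delta$. Lemma 5 gives $0.64\le\delta e^{K_i}$, and hence $K_i\ge L/2$. With $\beta=1/(4K_i)$, it also gives $P(F_i\setminus E_i)\le(\delta e^{1/4})^{1/2}<0.4$.

(ii) First take $R\ge1$ such atoms whose intervals $(m_i/(4X),m_i]$ are disjoint. The expected number of their events $E_i$ that occur is at least $0.4R$. So with probability at least $1/5$, at least $R/5$ occur. Consequently some fixed set $U$ with $|U|\ge R/5$ has $P(\bigcap_UE_i)\ge2^{-R}/5$.

This intersection forces one particular strict ordering of $(T_i)_{i\in U}$. Under $P_U$ these counts are exchangeable, so the intersection has probability at most $1/|U|!$. Lemma 5 yields

$$|U|!\le25\cdot4^Re^{|U|X}\le25\,(4^5e^X)^{|U|}.$$

Since $|U|!\ge(|U|/e)^{|U|}$, we get $R\le5|U|\lesssim e^X$.

In general, choose one atom for each value of $m_i$, and split these atoms by the residue of $\log_2m_i$ modulo $\lceil\log_2(4X)\rceil$. The intervals within each class are disjoint, and the claim follows. ∎

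**Part (a).** Let $\kappa\le1/8$ be a small absolute constant that is a power of two. Take $\xi=\Delta_2$ and $m_i=\kappa\phi_i/512$. Give atom $i$ the law $Q(m_i,\Delta_i)$ if $m_i\ge x_i$, and make it constant otherwise.

This choice is allowed. The level of cost $\phi_i/2$ has precision below $x_i/\Delta_i^2$, and $256m_i=\kappa\phi_i/2$. Since precisions at least double, $K_i\le\kappa x_i\le m_i/2$. We now split $\Phi$ into three sums.

*Random atoms that are not cheap.* Each has $\mathbb ET_i\ge m_i/20$. Together they contribute $O(\mathrm{Cost}(\boldsymbol\Delta)/\kappa)$.

*Constant atoms.* Each has $\phi_i\le512x_i/\kappa$. Since $h_i\ge1$,

$$\sum_{i\ge2}x_i\le(n-1)\Big(L+\log\frac{eH}{n-1}\Big)\le nL+2\sqrt{nH}.\tag{13}$$

*Cheap atoms.* Group them by the value of $\phi_i$, and represent each group by its largest index $i$. By Lemma 6(i), $\kappa x_i\ge L/2\ge1$, so $x_i\ge1/\kappa$ and $L\le x_i/2$. By (5), the group contributes at most

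$$(i-1)\phi_i\le2x_i(i-1)h_i=2Hx_ie^{L-x_i}\le2Hx_ie^{-x_i/2}.$$

For an integer $j\ge1/\kappa$, Lemma 6(ii) shows that at most $Ce^{2\kappa(j+1)}\lesssim e^{j/4}$ representatives have $x_i\in[j,j+1)$. The cheap atoms therefore contribute at most $CH\sum_{j\ge1/\kappa}(j+1)e^{-j/4}$. This is at most $\Phi/2$ when $\kappa$ is small.

Adding the three sums gives $\Phi\le\Phi/2+C(\mathrm{Cost}(\boldsymbol\Delta)+nL+\sqrt{n\Phi})$, which implies (a).

**Part (b).** Write $g(\Delta)=\mathrm{Cost}(\Delta,\bar\Delta,\dots,\bar\Delta)$. For each power of two $m\ge L$ with $256m<2^D$, let

$$J_m=\inf\{K(m,\Delta):\ 0<\Delta\le\bar\Delta,\ 20g(\Delta)\le m\},$$

with $\inf\emptyset=\infty$. We claim that $\sum_me^{-8J_m}\le\delta$. The terms with $J_m\ge m/4$ contribute at most $\sum_{m\ge L}e^{-2m}\le2\delta^2\le\delta/2$.

Suppose $J_m<m/4$. If $20g(\Delta)\le m$ and $K(m,\Delta)\le m/2$, give atom 2 the law $Q(m,\Delta)$ and keep all other atoms constant. By Markov's inequality, atom 2 is cheap. Lemma 6(i) therefore gives $J_m\ge1$, and we may choose such a gap $\Delta^{(m)}$ with $K^{(m)}:=K(m,\Delta^{(m)})\le2J_m$.

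There are finitely many such $m$, so we can use $\xi=\min_m\Delta^{(m)}$ for all of them. The law $P_{\{2\}}$ then does not depend on $m$. Let $E^{(m)}$ be the event $E_2$ for the $m$-th construction. Lemmas 5 and 6 give $P_{\{2\}}(E^{(m)})\ge0.16\,e^{-K^{(m)}}$.

On $E^{(m)}$, the output is not 2, $1\le T_2\le m$, and $K^{(m)}>m/(4T_2)$. Hence

$$0.16\sum_me^{-2K^{(m)}}\le\mathbb E_{\{2\}}\sum_me^{-K^{(m)}}\mathbf 1_{E^{(m)}}\le\delta\sum_{j\ge0}e^{-2^j/4}\le2\delta .$$

Since $8J_m\ge2K^{(m)}+4$, these values of $m$ contribute at most $12.5\,e^{-4}\delta\le\delta/2$. This proves the claim.

Define the prior by $\pi_s=e^{-8J_m}/\delta$ when $2^s=2048m$, and $\pi_s=0$ otherwise. Given $\Delta$, let $m$ be the least power of two that is at least $\max\{L,20g(\Delta)\}$, and let $2^s=2048m$. Either $s\ge D$, or

$$t_s\Delta^2\ge8K(m,\Delta)\ge8J_m=\log\frac1{\delta\pi_s}.$$

In both cases $A_\pi(\Delta)\le2048m\lesssim g(\Delta)+L$.

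**Part (c).** Take all atoms constant and fix $i\ge2$. The event that atom $i$ is neither read nor returned keeps its probability when $\mathbf v_i$ is replaced by $0$. After that replacement atom $i$ is the unique best, so the probability is at most $\delta$. Thus $\mathbb ET_i\ge1-2\delta$, and $\mathrm{Cost}\ge0.8(n-1)\ge0.4n$.

Now let $\mathbf q$ be flat and $\bar\Delta\le\tau(0)/16$. We show that $\mathrm{Cost}\gtrsim n\min\{L,d\}$. By the previous paragraph, we may assume $\min\{L,d\}\ge256$. Let $m$ be the largest power of two that is at most $\min\{L,d\}/256$. Then $\tau(128m)\ge\tau(0)/2$, so $K(m,\Delta_i)\le m/2<L/2$.

Give every atom $i\ge2$ the law $Q(m,\Delta_i)$. By Lemma 6(i) none is cheap, so $\mathrm{Cost}\ge(n-1)m/20$, as claimed. If $L\le d$, this absorbs the terms $nL$ and $L$. If $L>d$, then $\mathrm{Cost}\gtrsim nd\gtrsim\Phi+A_\pi(\Delta)$. ∎

### A.3 Proofs of Corollary 3 and the inequalities (7)

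Under either hypothesis of Corollary 3, Theorem 2(c) removes the additive terms from Theorem 2(a) and (b).

**Part (i).** The lower bound is Theorem 2(a). For the upper bound, put all the mass of the prior at the level with $2^s=\phi(L/\Delta^2)$. Then $A_\pi(\Delta)\le\Phi$, and Theorem 1 applies.

**Part (ii).** Take the prior from Theorem 2(b). By monotonicity,

$$A_\pi(\Delta)\lesssim\Gamma(\Delta,\bar\Delta,\dots,\bar\Delta)\le\Gamma(\boldsymbol\Delta).$$

Also $\Phi\lesssim\Gamma(\boldsymbol\Delta)$ by Theorem 2(a). Now apply Theorem 1.

**Part (iii).** The upper bound follows from (5), (6) and $h_2\le4d$.

For the lower bound, scale so that $|q_j|=1$, and suppose that $\mathrm{Cost}\le R\Phi$ on all profiles. By (i), $R\gtrsim1$, so we may assume that $d/n$ is large. For each integer $r$ with $256n\le2^r\le\sqrt{nd}$, consider the profile $(2^{-r/2},\bar\Delta,\dots,\bar\Delta)$. It has $H\asymp h_2\asymp2^r$ and $h_i\asymp1$ for $i\ge3$. Thus $\Phi\lesssim2^rL$, by (5) and (13).

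Theorem 2(b) gives one prior with $A_\pi(2^{-r/2})\le Y2^r$ for all these $r$, where $Y=CRL\ge1$. If $Y\ge\sqrt{d/n}$, we are done. Otherwise $A_\pi(2^{-r/2})=2^s<d$, so $t_s\le2^s$ and

$$1\le\log\frac1{\delta\pi_s}\le2^{s-r}\le Y .$$

Each $r$ therefore has some $s\in[r,r+\log_2Y]$ with $\pi_s\ge e^{-Y}$. Since the prior has mass at most 1, there are at most $(1+\log_2Y)e^Y$ values of $r$. Their number is of order $\log(d/n)$, so $RL\gtrsim\log\log(d/n)$. ∎

**The inequalities (7).** Put $y_i=x_i-L$, so that $h_i=He^{-y_i}/(i-1)$.

For the first inequality, the terms with $y_i\le4\log\log(8i)$ are handled directly by (5). For the other terms, (5) gives $\phi_i\lesssim\phi(L/\Delta_i^2)+y_ih_i$, and

$$y_ih_i\le\frac{He^{-y_i/2}}{i-1}\le\frac H{(i-1)\log^2(8i)} .$$

These quantities sum to $O(H)$, and $H\le\sum_i\phi(L/\Delta_i^2)$.

For the second inequality, (5) gives $\Phi\le2\sum_ih_i(L+y_i)$. Suppose $n_r$ atoms have $h_i=2^r$. The $j$-th of them has $i-1\ge j$, so $y_i\le\log(1/p_r)+\log(n_r/j)$. Summing and using $\sum_{j\le n_r}\log(n_r/j)\le n_r$ completes the proof. ∎
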